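\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\br}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf Exact Programs and Sharp Convergence Rates for\\ Peak Time-Windowed Risk Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives exact convex programs for the peak time-windowed risk of a polynomial diffusion. Miller, Schmid, Tacchi, Henrion and Smith bounded this risk by a linear program in occupation measures, and stated that the program has no relaxation gap for the mean or for the expected shortfall. We show that the statement for the expected shortfall is false: among law-invariant coherent risk measures, their scheme is always exact only for expectiles. Carrying the initial condition as a label yields a linear program that is exact for every spectral risk measure with bounded spectrum. It also handles absorbed trajectories and the risk of the pathwise window average. Its moment-sum of squares relaxation of order $k$ has error $O(1/k)$ in every dimension, provided that the initial set is regularly described and the absorbing boundary is transversal. The diffusion may be degenerate. The rate is sharp, and it is also the sharp rate of the original hierarchy for the mean. Finite families of these relaxations give convergent upper bounds for every upper semicontinuous functional of the windowed law.
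\end{abstract}

\section{Introduction}

This work concerns the largest risk that a stochastic signal can present over a time window of length $h$. A conductor, for example, tolerates a brief surge of current but is damaged by a sustained overload. The state follows
\begin{equation}\label{eq:sde}
dx=f(t,x)\,dt+\sigma(t,x)\,dW,\qquad x(0)=x_0\in X_0,
\end{equation}
in a compact set $X\subset\R^n$ until an absorption time $\tau$, which may be infinite. The observed signal is $\mathsf p(t)=p(x(t))\one_{t<\tau}$, so it vanishes after absorption as a current does after a breaker trips. With $U$ uniform on $[0,1]$ and independent of $W$, the window $[s-h,s]$ can be read in two ways:
\begin{equation}\label{eq:readings}
\text{pooled: }\ \mathsf p(s-hU),\qquad\qquad
\text{averaged: }\ \frac1h\int_{s-h}^s\mathsf p(t)\,dt .
\end{equation}
Fix one reading, and let $\psi_\theta$ be its law for the parameter $\theta=(s,x_0)$.

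\begin{prob}\label{prob:main}
Given a law-invariant risk measure $\Rk$, compute
\[
P^*=\sup_{\theta\in\Theta}\Rk(\psi_\theta),\qquad \Theta=[h,T]\times X_0 .
\]
\end{prob}

This problem is due to Miller, Schmid, Tacchi, Henrion and Smith \cite{MSTHS}, who build on linear programs for optimal stopping \cite{CS} and for instantaneous risk \cite{MTSJ}. Their objective is written in the averaged form, while their programs evaluate the pooled form. The two agree for the mean. Their main results state that there is no relaxation gap for the mean and the expected shortfall (Theorems 4.3 and 5.3 of \cite{MSTHS}), and that the semidefinite truncations converge (Theorem 6.4). No rate is given.

The closest convergence rates concern other problems. For deterministic optimal control, \cite{KHJ,STL} prove logarithmic-type rates, and polynomial rates under further assumptions. For exit locations of elliptic diffusions, smoothness of the solution gives polynomial and super-polynomial rates \cite{STL,ST}. Optimal rates for static polynomial optimization appeared recently \cite{TB,ZG}. They fix the degree of the polynomial to be certified, whereas here that degree must grow and the value function need not be smooth. To our knowledge, Problem~\ref{prob:main} has had neither an exact program for the expected shortfall nor a convergence rate.

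The contributions of this paper are:
\begin{itemize}
\item A counterexample to Theorem 5.3 of \cite{MSTHS} at every level $\epsilon\in(0,1)$, and a classification of the coherent risk measures for which that scheme is exact (Theorem~\ref{thm:class}).
\item A primal-dual pair of linear programs with no gap for all bounded spectral risk measures, in both readings and with absorption (Theorems~\ref{thm:exact} and~\ref{thm:dual}).
\item An $O(1/k)$ error bound with a matching lower bound, for the new hierarchy and for the mean hierarchy of \cite{MSTHS} (Theorems~\ref{thm:rate} and~\ref{thm:sharp}).
\item Convergent upper bounds for every upper semicontinuous risk functional, with the same rate for every law-invariant coherent risk measure that is finite on $L^1$ (Corollary~\ref{cor:all}).
\end{itemize}
We treat It\^o diffusions and ordinary differential equations. The discrete-time and jump generators that \cite{MSTHS} also allows are not covered.

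Several ingredients come from earlier work. Carrying a parameter inside a measure follows Lasserre's joint+marginal method \cite{Las}, and the transport form of spectral risk is classical \cite{Kus,EGH}. Our smoothing of pseudo-moments adapts the squared-kernel method \cite{FF,GKV}. Taylor truncation of analytic squares in a weighted coefficient norm is also used in \cite{ZG}. Inf-convolution and mollification of supersolutions come from viscosity theory \cite{CIL,Kry}, and the barrier estimate for exit times is in the spirit of \cite{BGG}. Theorem~\ref{thm:class} is related to the characterization of expectiles by convex level sets \cite{Zie,DBBZ}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:setup} gives the counterexample, the assumptions and the support sets. Section~\ref{sec:unlab} analyzes the programs of \cite{MSTHS}, and Section~\ref{sec:lab} introduces the labelled programs. Section~\ref{sec:trunc} truncates them and states the rate. Section~\ref{sec:ex} gives examples that prove sharpness, and Section~\ref{sec:concl} concludes. The rate is proved in Appendix~\ref{app}.

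\section{Preliminaries}\label{sec:prelim}

\subsection{Acronyms/Initialisms}
We abbreviate Expected Shortfall (ES), Linear Program (LP), Semidefinite Program (SDP) and Sum of Squares (SOS).

\subsection{Notation}
We write $[a]_\pm=\max(\pm a,0)$ and $a\wedge b=\min(a,b)$. Vectors and matrices carry the Euclidean and Frobenius norms $|\cdot|$. Measures are finite and nonnegative unless called signed. The pairing $\inp{v}{\mu}$ is $\int v\,d\mu$, and $p_\#\mu$ is a pushforward. For a compact interval $I$, the probability measures $\mathcal P(I)$ form a compact metric space under the Wasserstein distance $W_1$. The generator of \eqref{eq:sde} is
\[
\Lie v=\partial_tv+f\cdot\nabla_xv+\tfrac12\tr(\sigma^\top\nabla_x^2v\,\sigma).
\]

\subsection{Risk Measures}
A risk measure on the bounded random variables of a standard atomless probability space is \emph{coherent} if it is nondecreasing, subadditive and positively homogeneous, and satisfies $\Rk(V+m)=\Rk(V)+m$. If it is also law-invariant, it respects the increasing convex order (\cite{JST} and \cite[Section 4.5]{FS}):
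\begin{equation}\label{eq:icx}
\E[V-m]_+\le\E[V'-m]_+\ \ \forall m\in\R\quad\Longrightarrow\quad\Rk(V)\le\Rk(V').
\end{equation}
In particular $\Rk(V)\ge\E V$. The coherent \emph{expectiles} are
\[
\mathcal E_b(V)=\min\{m:\E[V-m]_+\le b\,\E[V-m]_-\},\qquad b\in[0,1].
\]
They range from the mean ($b=1$) to the essential supremum ($b=0$).

Let $\eta\in\mathcal P(I)$, and let $c=\min(c_1,c_2)$ for polynomials $c_1,c_2\in\R[q,r]$. We call
\begin{equation}\label{eq:transport}
\Rk(\psi)=\max\{\inp{c}{\pi}:\pi\text{ has marginals }\psi\text{ and }\eta\}
\end{equation}
a \emph{transport risk}. A \emph{bounded spectral risk measure} is $\int_0^1\varphi(u)F_\psi^{-1}(u)\,du$, where $\varphi\ge0$ is bounded and nondecreasing with integral one. By the rearrangement inequality, it is the transport risk with $c=qr$ and $\eta$ the law of $\varphi(U)$. The mean has $\varphi=1$, and $\mathrm{ES}_\epsilon$ has $\varphi=\epsilon^{-1}\one_{[1-\epsilon,1]}$.

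Let $\Lambda\ge1$ be a Lipschitz constant of $c$ on $I^2$. For each $\psi\in\mathcal P(I)$, Kantorovich duality \cite[Chapter 1]{San} gives $\Lambda$-Lipschitz functions $w,\beta$ on $I$ with
\begin{equation}\label{eq:kant}
\beta(r)=\max_{q\in I}\big(c(q,r)-w(q)\big),\qquad \inp{w}{\psi}+\inp{\beta}{\eta}=\Rk(\psi).
\end{equation}

\section{Time-Windowed Risk Setup}\label{sec:setup}

\subsection{Example of a Relaxation Gap}\label{sec:gap}
For a polynomial $Q$, consider the instance
\begin{equation}\label{eq:toy}
h=T=1,\quad \dot x=(1,0),\quad X=[-1,2]^2,\quad X_0=\{0\}\times[0,1],\quad p=x_2Q(x_1).
\end{equation}
No trajectory touches $\partial X$, and the pooled reading has the law of $x_2Q(U)$. Take $Q(u)=u-1+\epsilon/2$ and $\Rk=\mathrm{ES}_\epsilon$ with $0<\epsilon<1$. Since $\mathrm{ES}_\epsilon(U)=1-\epsilon/2$, we have $P^*=0$. The averaged reading is $x_2(\epsilon-1)/2$, which also gives $P^*=0$.

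The constraints in \cite{MSTHS} are linear, so they admit the mixture that starts at $x_2=0$ with probability $\epsilon$ and at $x_2=1$ otherwise. Its pooled reading $V$ satisfies $\mathbb P(V>0)\le\epsilon\le\mathbb P(V\ge0)$. Hence the ES program of \cite{MSTHS} has value at least
\[
\mathrm{ES}_\epsilon(V)=\E[V]_+/\epsilon=\epsilon(1-\epsilon)/8>P^*,
\]
contrary to Theorem 5.3 there. The ES of a mixture can exceed the ES of each of its components.

\subsection{Assumptions}
\begin{itemize}
\item[A1] The data $f,\sigma,p$ are polynomial, and $0<h\le T$.
\item[A2] We have $X=\{g_1\ge0,\dots,g_m\ge0\}$ and $\emptyset\ne X_0=\{g_{01}\ge0,\dots,g_{0m_0}\ge0\}\subseteq X$. Each list of polynomials includes a ball constraint.
\end{itemize}
Choose a set $J\subseteq\{1,\dots,m\}$ of absorbing faces $\Gamma_i=X\cap\{g_i=0\}$. Let $\tau$ be the hitting time of $\bigcup_{i\in J}\Gamma_i$, and let $\tau'=\inf\{t:x(t)\notin X\}$.
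\begin{itemize}
\item[A3] For every $x_0\in X_0$, almost surely $\tau\wedge T=\tau'\wedge T$.
\end{itemize}
For $J=\emptyset$, A3 says that trajectories stay in $X$. The programs of \cite{MSTHS} represent only this situation, because their terminal measure lives on $t=s$. The last assumption is needed only for rates, and it is void when $J=\emptyset$.
\begin{itemize}
\item[A4] For $i\in J$, at each point of $[0,T]\times\Gamma_i$ either $\sigma^\top\nabla g_i\ne0$ or $\Lie g_i<0$.
\end{itemize}
By the \L ojasiewicz inequality, there are $C>0$ and $\alpha\in(0,1]$ with
\begin{equation}\label{eq:loj}
1\wedge\dist(x,X_0)\le C\max_j[g_{0j}(x)]_-^{\alpha}\qquad\forall x\in\R^n .
\end{equation}
One can take $\alpha=1$ for points and polytopes described by affine constraints, for balls, and under the Mangasarian--Fromovitz condition.

\subsection{Labelled Supports}
Let $I$ be a compact interval containing $0$, $p(X)$ and the support of $\eta$. We carry all of $\theta=(s,x_0)$ as a constant state, called the \emph{label}. In the averaged reading, a further state $z$ accumulates the average. The generators before and during the window are
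\[
\Lie_-=\Lie,\qquad \Lie_+=\Lie+(p/h)\,\partial_z .
\]
In the pooled reading, $z$ is omitted throughout. Inside $\{(\theta,t,x,z)\in\Theta\times\R\times X\times I\}$, define
\begin{align*}
\cS_-&=\{0\le t\le s-h\}, & \cS_{\tau,0}&=\{t=s\},\\
\cS_+&=\{s-h\le t\le s\}, & \cS_{\tau,i}&=\{0\le t\le s,\ g_i(x)=0\}\quad(i\in J).
\end{align*}
For $j=1,2$, also define $\cS_{\nu,j}=\{(\theta,q,r)\in\Theta\times I^2:c_j\le c_{3-j}\}$.

\section{Unlabelled Risk Programs}\label{sec:unlab}

In this section $J=\emptyset$ and the reading is pooled. For the mean and the ES, the following program is Problem 4.1 and Problem 5.1 of \cite{MSTHS}, respectively.

\begin{prob}\label{prob:unlab}
Let $\mu_0$ be a measure on $\Theta$, and let $\mu_\pm,\mu_\tau$ be measures on the $(s,t,x)$-projections of $\cS_\pm,\cS_{\tau,0}$. Maximize $\Rk(p_\#\mu_+/h)$ subject to $\inp{1}{\mu_0}=1$, $\inp{1}{\mu_+}=h$ and
\[
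\inp{v}{\mu_\tau}=\inp{v(s,0,x_0)}{\mu_0}+\inp{\Lie v}{\mu_-+\mu_+}\qquad\forall v\in\R[s,t,x].
\]
\end{prob}

\begin{thm}\label{thm:class}
Let $\Rk$ be law-invariant and coherent. Problem~\ref{prob:unlab} has value $P^*$ for all instances satisfying A1--A3 if and only if $\Rk=\mathcal E_b$ for some $b\in[0,1]$.
\end{thm}
\begin{proof}
By Dynkin's formula, each $\theta$ yields a feasible point, so the value is at least $P^*$.

Let $\Rk=\mathcal E_b$. Theorem~\ref{thm:rate}(c), whose proof does not use this section, shows that the mean program is exact. Apply it to the objective $w\circ p$ for a polynomial $w$. Every feasible point then satisfies
\[
\inp{w}{p_\#\mu_+/h}\le\sup_\theta\inp{w}{\psi_\theta}.
\]
By uniform approximation, this extends to $w(q)=[q-P^*]_+-b[q-P^*]_-$. For this $w$, the conditions $\inp{w}{\psi}\le0$ and $\mathcal E_b(\psi)\le P^*$ are equivalent. Hence the value is at most $P^*$.

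Conversely, suppose that the program is always exact. Put
\[
b=\sup\{\E[V]_+/\E[V]_-:\ \Rk(V)\le0,\ \E[V]_->0\}.
\]
Since $\Rk\ge\E$, we have $b\in[0,1]$, and $\Rk(V)\le0$ implies $\E[V]_+\le b\,\E[V]_-$. Thus $\mathcal E_b\le\Rk$. If $b=0$, monotonicity gives equality. If $b>0$, it suffices by translation to show that $\E[V]_+<b\,\E[V]_-$ implies $\Rk(V)\le0$.

Given such a $V$, choose $V'$ with $\Rk(V')\le0$ and a strictly larger ratio. Its quantile function is bounded and monotone, so polynomials approximate it from below in $L^1$. After this approximation and a rescaling, we may assume that $V'=Q(U)$ for a polynomial $Q$, with
\[
\Rk(V')\le0,\qquad \E[V']_-=\E[V]_-,\qquad \E[V']_+>\E[V]_+ .
\]
Instance \eqref{eq:toy} then has $P^*=0$. Mix $x_2=1$ and $x_2=0$ with weights $1/N$ and $1-1/N$. Exactness and homogeneity give $\Rk(V_N)\le0$, where $V_N$ equals $NV'$ on an independent event of probability $1/N$ and is zero otherwise. For $|m|\le\|V\|_\infty$ and large $N$,
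\[
\E[V_N-m]_+\ge\E[V']_++[m]_--2\|V\|_\infty/N\ge\E[V]_++[m]_-\ge\E[V-m]_+ .
\]
The outer inequality is trivial for $m>\|V\|_\infty$. For $m<-\|V\|_\infty$ it follows from $\E V_N\ge\E V$. By \eqref{eq:icx}, $\Rk(V)\le\Rk(V_N)\le0$.
\end{proof}

\section{Labelled Risk Programs}\label{sec:lab}

From now on $\Rk$ is a transport risk \eqref{eq:transport} unless stated otherwise. Both readings are allowed, and $J$ is arbitrary.

\subsection{Measure Program}
For a function $w(\theta,q)$ with $w(\theta,0)=0$, define running and terminal rewards by
\[
(\ell_w,G_w)=\begin{cases}\big(w(\theta,p(x))/h,\ 0\big)&\text{pooled},\\ \big(0,\ w(\theta,z)\big)&\text{averaged}.\end{cases}
\]

\begin{prob}\label{prob:lab}
Let $\mu_0,\mu_\pm,\mu_{\tau,i},\nu_j$ be measures on $\Theta,\cS_\pm,\cS_{\tau,i},\cS_{\nu,j}$. With $\mu_\tau=\sum_{i\in\{0\}\cup J}\mu_{\tau,i}$ and $\nu=\nu_1+\nu_2$, compute
\begin{subequations}
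\begin{align}
p^*=\sup\quad&\inp{c_1}{\nu_1}+\inp{c_2}{\nu_2}\\
\text{s.t.}\quad&\inp{1}{\mu_0}=1,\\
&\inp{v}{\mu_\tau}=\inp{v(\theta,0,x_0,0)}{\mu_0}+\inp{\Lie_-v}{\mu_-}+\inp{\Lie_+v}{\mu_+},\label{eq:flow}\\
&\inp{w}{\nu}=\inp{\ell_w}{\mu_+}+\inp{G_w}{\mu_\tau},\label{eq:read}\\
&\inp{\beta}{\nu}=\inp{\beta}{\mu_0\otimes\eta}.\label{eq:ref}
\end{align}
\end{subequations}
The constraints range over all polynomials $v(\theta,t,x,z)$, $w(\theta,q)$ and $\beta(\theta,r)$ with $w(\theta,0)=0$.
\end{prob}

The last two constraints ask $\nu$ to couple the windowed law with $\eta$ separately for each label. A mixture of trajectories then earns only the average of their risks.

\begin{thm}\label{thm:exact}
Under A1--A3, $p^*=P^*$ in both readings. In particular, this holds for the ES and for every bounded spectral risk measure.
\end{thm}
\begin{proof}
Fix $\theta$, set $\mu_0=\delta_\theta$, and run the process until $\tau\wedge s$. Let $\mu_\tau$ be the law of the final state, and let $\mu_\pm$ be the expected occupation measures before and during the window. The state $z$ stays in $I$, because $I$ is convex and contains $0$. Dynkin's formula gives \eqref{eq:flow}, and the right side of \eqref{eq:read} equals $\inp{w(\theta,\cdot)}{\psi_\theta}$. Let $\nu=\delta_\theta\otimes\pi$ with $\pi$ optimal in \eqref{eq:transport}, and split $\mu_\tau$ and $\nu$ among their support sets. This point is feasible with value $\Rk(\psi_\theta)$, so $p^*\ge P^*$.

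Conversely, $p^*$ is at most the value $p_k^*$ of each truncation below, and Appendix~\ref{app} shows that $\limsup_kp_k^*\le P^*$.
\end{proof}

\subsection{Function Program}
\begin{prob}\label{prob:dual}
Compute the infimum $d^*$ of $\gamma\in\R$ over polynomials $v,w,\beta$ as in Problem~\ref{prob:lab} that satisfy
\begin{align*}
&\gamma\ge v(\theta,0,x_0,0)+\inp{\beta(\theta,\cdot)}{\eta}\ \text{ on }\Theta, && w+\beta\ge c\ \text{ on }\Theta\times I^2,\\
&\Lie_-v\le0\ \text{ on }\cS_-,\qquad \Lie_+v+\ell_w\le0\ \text{ on }\cS_+, && v\ge G_w\ \text{ on every }\cS_{\tau,i}.
\end{align*}
\end{prob}

\begin{thm}\label{thm:dual}
Under A1--A3, $d^*=p^*=P^*$.
\end{thm}
\begin{proof}
Integrating the inequalities against feasible measures gives $d^*\ge p^*$. Each SDP in Problem~\ref{prob:sdp} below has a nonempty feasible set, which is compact by \eqref{eq:moments}. Such an SDP has no duality gap \cite{Trn}. Its dual is Problem~\ref{prob:dual} with the inequalities strengthened to SOS certificates. Thus $d^*\le p_k^*$, and $p_k^*\to P^*$ by Theorem~\ref{thm:rate}.
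\end{proof}

\section{Finite Truncation}\label{sec:trunc}

\subsection{Moment-SOS Background}
Each support set is described by the constraints $g\ge0$ listed in Section~\ref{sec:setup}. An interval contributes two affine inequalities, and an equality contributes two opposite inequalities. We add the constant $1$ and a redundant ball constraint $R^2-|\xi|^2$, where $\xi$ collects the variables of the set. Further valid constraints, such as the quadratic ones in \cite{MSTHS}, may be added without affecting any result below.

An \emph{order-$k$ pseudo-measure} on the set is a linear functional $L$ on polynomials of degree at most $2k$, such that $L(gF^2)\ge0$ whenever $g$ is a constraint and $\deg(gF^2)\le2k$. Induction with the ball constraint, followed by the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:moments}
|L(\xi^{\mathbf j})|\le R^{|\mathbf j|}L(1)\qquad\text{for all multi-indices of total degree }|\mathbf j|\le2k .
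\end{equation}

\subsection{Labelled Moment-SOS Programs}
\begin{prob}\label{prob:sdp}
In Problem~\ref{prob:lab}, replace each measure by an order-$k$ pseudo-measure. Impose each equality for those test monomials for which all of its terms have degree at most $2k$. Compute the value $p_k^*$ of this SDP.
\end{prob}
The tests $v=1$, $v=t$ and $\beta=1$ bound all masses by $\max(1,R)$. Let $m_k^*$ be the value of the same truncation of Problem~\ref{prob:unlab} for the mean. This is the mean hierarchy of \cite{MSTHS}, with supports described as above and up to a bounded shift of the order.

\begin{thm}\label{thm:rate}
Assume A1--A3, and let $\alpha$ be as in \eqref{eq:loj}. There are $k_0$, $C$ and a sequence $e_k\to0$, all independent of $\eta\in\mathcal P(I)$, such that for $k\ge k_0$:
\begin{itemize}
\item[(a)] $P^*\le p_k^*\le P^*+e_k$ in both readings.
\item[(b)] Under A4, one can take $e_k=Ck^{-\alpha}$.
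\item[(c)] If $J=\emptyset$ and $\Rk$ is the mean, then $P^*\le m_k^*\le P^*+Ck^{-\alpha}$.
\end{itemize}
In particular, the errors in (b) and (c) are $O(1/k)$ when $\alpha=1$.
\end{thm}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}
When $J=\emptyset$, the rate needs no regularity of the description of $X$ and no nondegeneracy of $\sigma$.

\subsection{General Risk Functionals}
Uniformity in $\eta$ lets us approximate the whole set $\Psi=\{\psi_\theta:\theta\in\Theta\}$, which is generally nonconvex. Let $p_k^*(\eta)$ be the value of Problem~\ref{prob:sdp} for $c=\min(q-r,r-q)$. Choose a finite $1/k$-net of $\mathcal P(I)$. Let $\Psi_k$ be the union of the closed $1/k$-balls around those net points $\eta$ that satisfy $p_k^*(\eta)\ge-1/k$.

\begin{cor}\label{cor:all}
Assume A1--A3, and let $\Rk:\mathcal P(I)\to\R$ be upper semicontinuous. Then the numbers $P_k=\sup_{\Psi_k}\Rk$ satisfy $P_k\ge P^*$ and $P_k\to P^*$. If A4 holds and $\Rk$ is $W_1$-Lipschitz, then $P_k-P^*=O(k^{-\alpha})$.
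\end{cor}
\begin{proof}
For this cost, \eqref{eq:transport} equals $-W_1(\psi,\eta)$. Theorem~\ref{thm:rate} gives $0\le p_k^*(\eta)+\dist(\eta,\Psi)\le e_k$. Hence $\Psi\subseteq\Psi_k$, and every point of $\Psi_k$ lies within $e_k+2/k$ of $\Psi$. The set $\Psi$ is compact by Lemma~\ref{lem:stop}(c). Both claims follow.
\end{proof}

Convergence therefore holds for upper quantiles, the entropic value-at-risk, and the mean plus a multiple of the standard deviation. The Lipschitz case includes every law-invariant coherent risk measure that is finite on $L^1$, since such a measure is sublinear and $L^1$-continuous \cite{RS}.

\subsection{Computational Complexity}
The largest matrix in Problem~\ref{prob:sdp} has size $\binom{2n+2+k}{k}$ in the pooled reading and $\binom{2n+3+k}{k}$ in the averaged reading. The unlabelled program has size $\binom{n+2+k}{k}$. If $X_0$ is a point, then $x_0$ can be eliminated, and the largest matrix in the pooled reading is no larger than in the unlabelled program. A bounded spectral risk measure needs one SDP at each order. Corollary~\ref{cor:all} uses $e^{O(k)}$ of them, so its interest is mainly theoretical.

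\section{Examples of Sharpness}\label{sec:ex}

\begin{thm}\label{thm:sharp}
Consider the pooled reading with $J=\emptyset$.
\begin{itemize}
\item[(a)] There is an instance satisfying A1--A4 with $\alpha=1$ on which $p_k^*-P^*=\Omega(1/k)$ for every bounded spectral risk measure. For the mean, also $m_k^*-P^*=\Omega(1/k)$.
\item[(b)] For every odd $j\ge1$, there is a scalar deterministic instance with $\alpha=1$ on which $p_k^*-P^*=\Omega(k^{-1-1/j})$ for $\mathrm{ES}_{1/2}$. This persists if $\mu_0,\mu_\pm,\mu_\tau$ are fixed at their true values.
\end{itemize}
\end{thm}

By (b), a finer treatment of the dynamics cannot improve the exponent $1$ for the ES. Both examples use the functions $\mathsf u_N(a)=\sin((N+1)\arccos a)$ on $[-1,1]$. Each $\mathsf u_N$ is $\sqrt{1-a^2}$ times a Chebyshev polynomial of the second kind, so it is orthogonal to all polynomials of degree below $N$. Let $N$ be the least integer with $N>2k$ and $N\equiv1\pmod4$. Direct integration gives
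\[
A_N:=\int_0^1\mathsf u_N(a)\,da=\frac12\Big(\frac1N+\frac1{N+2}\Big).
\]

\subsection{Brownian Motion on a Circle}
\begin{proof}[Proof of (a)]
Let $X$ be the disc of radius $2$, and take $X_0=\{(-1,0)\}$, $p=x_1$, $h=1$, $T=3$ and
\[
dx=-\tfrac12x\,dt+(-x_2,x_1)^\top dW .
\]
Then $x(t)=-(\cos W_t,\sin W_t)$. Brownian motion reflected in $[0,\pi]$ and started at $0$ is stochastically increasing in time. Hence so is $x_1(t)$, and $s=3$ is optimal.

Let $\upsilon$ be the uniform law on the unit circle. There is $\delta>0$ such that the law of $x(t)$ dominates $\delta\upsilon$ for all $t\in[1,3]$. To the true occupation measure for $s=3$, add the signed measure
\[
\delta\,x_1\,\mathsf u_N(t-2)\,dt\,\upsilon(dx),\qquad t\in[1,3],
\]
and split the result at $t=2$ into $\mu_-$ and $\mu_+$. These measures are nonnegative. The moments of $\mu_-+\mu_+$ up to degree $2k$ are unchanged, and so is the mass of $\mu_+$. Taking $\nu$ from an optimal coupling of $p_\#\mu_+$ and $\eta$, we obtain feasible points of both truncations.

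The perturbation raises the survival function $\bar F(q)$ of the pooled law by $\delta A_N\sqrt{1-q^2}/\pi$. A spectral risk equals $-1+\int_{-1}^1H(\bar F(q))\,dq$, where $H(a)=\int_{1-a}^1\varphi$. The function $H$ is nondecreasing and has slope at least $1/2$ near $0$. Since $\bar F(q)\to0$ as $q\to1$, the risk increases by at least a fixed multiple of $A_N$ for large $N$.
\end{proof}

\subsection{A Scalar Flow with a Flat Output}
\begin{proof}[Proof of (b)]
Take $\dot x=1$, $X_0=\{-1\}$, $X=[-2,2]$, $h=T=2$ and $p=x^j$. The pooled law has density $|q|^{1/j-1}/(2j)$ on $[-1,1]$. Consider the even function $D_N(q)=(\mathsf u_N(q)-\mathsf u_{5N}(q))/q$. It satisfies
\[
|D_N(q)|\le C\min(N,1/|q|)\le CN^{1/j}|q|^{1/j-1}.
\]
The recurrence $\mathsf u_{i+2}+\mathsf u_i=2q\,\mathsf u_{i+1}$ shows that $\int\mathsf u_i(q)/q\,dq$ is the same for all $i\equiv1\pmod4$. Hence $D_N$ is orthogonal to constants, and therefore to all polynomials of degree at most $N$.

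For a small fixed $\delta>0$, adding $\delta N^{-1/j}D_N$ to the density gives a symmetric probability law with the same moments up to degree $2k$. This law may be used in $\nu$. For a symmetric law, $\mathrm{ES}_{1/2}$ is the first absolute moment, which has increased by $2\delta N^{-1/j}(A_N-A_{5N})$.
\end{proof}

\section{Conclusion}\label{sec:concl}
Occupation measures allow initial conditions and windows to be mixed. Expectiles are the only law-invariant coherent risk measures for which this never creates a gap. Imposing the risk constraints label by label removes the gap for bounded spectral risk measures, and the resulting SDPs have sharp worst-case error of order $1/k$ under A1--A4 with $\alpha=1$. It remains to treat jump and discrete-time processes, to find rates without A4, and to test the programs numerically.

\appendix
\section{Proof of the Convergence Rate in Theorem~\ref{thm:rate}}\label{app}

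The inequalities $p_k^*\ge P^*$ and $m_k^*\ge P^*$ follow from the construction in Theorem~\ref{thm:exact}. For the upper bounds, fix a feasible point of Problem~\ref{prob:sdp} and a penalty parameter $M\in[1,k]$. We smooth the pseudo-measures at scale $1/k$, and then test them against a regularized value function of a penalized stopping problem.

Throughout, $k$ is large. The constants $C,\delta>0$ may change from line to line, but they do not depend on $k$, $M$, $\eta$ or the feasible point. A quantity is \emph{negligible} if its absolute value is at most $Ce^{-\delta k}$.

\subsection{Smoothing of Pseudo-Measures}
For an entire function $F=\sum F_{\mathbf j}\xi^{\mathbf j}$, put $\|F\|_\varrho=\sum|F_{\mathbf j}|\varrho^{|\mathbf j|}$. This norm is submultiplicative. Extend each pseudo-measure to entire functions by giving it zero moments above degree $2k$.

It is convenient to add variables to two of the functionals. Let $L_0$ act on functions of $(\theta,t,x,z)$ through the substitution $(t,x,z)=(0,x_0,0)$. Let $L_+$ act on functions that also depend on $q$, through $q=p(x)$. We count these equalities among their constraints.

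By \eqref{eq:moments}, there are constants $\varrho\ge\max(1,T)$ and $D$ with the following properties, where $j_k$ is the largest odd integer not exceeding $k/D$.
\begin{itemize}
\item Each functional satisfies $|L(F)|\le C\|F\|_\varrho$. Each term in \eqref{eq:flow}--\eqref{eq:ref} is bounded by $C$ times the $\|\cdot\|_{3\varrho}$-norm of the test function.
\item The inequalities $L(gF^2)\ge0$ hold for $\deg F\le j_k$. The equalities hold for test polynomials of degree at most $j_k$.
\end{itemize}
Let $\Pi$ be Taylor truncation at degree $j_k$. Then $\|F-\Pi F\|_{3\varrho}\le2^{-j_k}\|F\|_{6\varrho}$.

Fix a real even function $\kappa$ with $\int\kappa^2=1$ whose Fourier transform is smooth and supported in $[-1,1]$. Integration by parts in the inversion formula gives $|\kappa^{(j)}(a)|\le C_N2^j(1+|a|)^{-N}$ for all $j$ and $N$. For a functional in $d$ variables, $y\in\R^d$ and $\lambda=\delta_0k$, define
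\[
S_y(\xi)=\prod_{i=1}^d\lambda^{1/2}\kappa(\lambda(\xi_i-y_i)),\qquad K_y=S_y^2 .
\]
Summing the Taylor series gives $\|S_y\|_{6\varrho}\le C_N\lambda^{d/2}e^{12d\varrho\lambda}(1+|y|)^{-N}$. We fix $\delta_0>0$, the same for all functionals, so small that
\begin{equation}\label{eq:tail}
2^{-j_k}\|S_y\|_{6\varrho}^2\le C_Ne^{-\delta k}(1+|y|)^{-N}\qquad\text{for every }N.
\end{equation}

Call $H(\xi,y)$ \emph{tame} if it is a real polynomial in $\xi$ of degree at most $C$, with Borel coefficients bounded by $Ck^C(1+|y|)^C$. Set
\[
H^K=\int H(\cdot,y)K_y\,dy,\qquad \br{H}=L(H^K)=\int L\big(H(\cdot,y)K_y\big)\,dy .
\]
The first integral converges in every norm $\|\cdot\|_{\varrho'}$. For real $\xi$,
\begin{equation}\label{eq:conv}
H^K(\xi)=\E\,H(\xi,\xi+Y/k),
\end{equation}
where the coordinates of $Y$ are independent and symmetric, with a common law that is independent of $k$ and has all moments finite. In particular, $\br{F(\xi)}=L(F)$, and coordinates on which $H$ does not depend integrate out. A subscript on a bracket names the functional, and the subscripts $\tau$ and $\nu$ mean sums over the pieces. Inside a bracket or under ${}^K$, functions without displayed arguments are evaluated at $y$.

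\begin{lem}\label{lem:smooth}
Let $g$ be a constraint of $L$, and let $N\ge0$ be a fixed integer.
\begin{itemize}
\item[(a)] If $F$ is tame, then $\br{g(\xi)F(\xi,y)^2}\ge0$ up to a negligible error. In particular, the bracket is monotone on tame functions of $y$, up to a negligible error.
\item[(b)] If $\phi(y)$ is tame, then $\|\phi^K-\Pi\phi^K\|_{3\varrho}$ is negligible. Hence $\phi^K$ may be used as a test function, at a negligible cost.
\item[(c)] For a fixed polynomial $F$, $\br{(1+|y|^2)^N(F(\xi)-F(y))^2}\le Ck^{-2}$.
\item[(d)] For $i=1,2$, $\br{(1+|y|^2)^N[g(y)]_-^i}\le Ck^{-i}$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Put $P_y=\Pi(FS_y)$. Then $L(gP_y^2)\ge0$ and
\[
|L(g(F^2K_y-P_y^2))|\le C2^{-j_k}\|FS_y\|_{6\varrho}^2 .
\]
Integrate in $y$ and use \eqref{eq:tail}. For monotonicity, take $g=1$ and let $F$ be the square root of a nonnegative function of $y$.

(b) Integrate $\|K_y-\Pi K_y\|_{3\varrho}\le2^{-j_k}\|S_y\|^2_{6\varrho}$ against $|\phi|$.

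(c) By \eqref{eq:conv}, the smoothed function is a polynomial of fixed degree with coefficients $O(k^{-2})$.

(d) The polynomial $(g(\xi)-g(y))^2-[g(y)]_-^2$ is a square if $g(y)\ge0$. Otherwise it equals $g(\xi)^2+2[g(y)]_-g(\xi)$. So (a) and (c) give the case $i=2$. The case $i=1$ follows from $a\le k^{-1}+ka^2$.
\end{proof}

\subsection{Mass Near the Start of the Window}
Put $\vartheta=t-s+h$. Smoothing moves some mass of $L_\pm$ to the wrong side of $\vartheta=0$. The next lemma bounds this mass.

\begin{lem}\label{lem:leak}
For fixed $C_1>0$, let $B_\pm=\{\pm\vartheta\le C_1/k\}$. Then $\br{\one_{B_\pm}}_\pm\le C/k$.
\end{lem}
\begin{proof}
Let $\phi_1=(1+k^2\vartheta^2)^{-1}$. The function $v=(k^{-1}\arctan k\vartheta)^K$ satisfies $\Lie_\pm v=\phi_1^K$. Testing \eqref{eq:flow} with it gives $\br{\phi_1}_-+\br{\phi_1}_+\le C/k$. By Lemma~\ref{lem:smooth}(a), each term is at most $C/k$.

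By \eqref{eq:conv}, both $\phi_1^K$ and $\one_{B_\pm}^K$ depend only on $\vartheta$. Jensen's inequality gives $\phi_1^K\ge(C+k^2\vartheta^2)^{-1}$. Chebyshev's inequality gives $\one_{B_\pm}^K\le C(1+k^2\vartheta^2)^{-1}$ when $\pm\vartheta\ge0$. So for a suitable constant $C_2$,
\[
(C_2\phi_1-\one_{B_\pm})^K=F(\vartheta),
\]
where $F$ is entire and nonnegative on $\{\pm\vartheta\ge0\}$. Apply $\Pi$ and set $s=h$. By Lemma~\ref{lem:smooth}(b), this gives a univariate polynomial $F_1$ of degree at most $j_k$ for which $\varepsilon=\|F-F_1\|_{3\varrho}$ is negligible. Thus $F_1+\varepsilon\ge0$ on $[a_1,a_2]$, which stands for $[0,h]$ in the case $+$ and for $[-T,0]$ in the case $-$.

Since $j_k$ is odd, the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Sze} gives
\[
F_1+\varepsilon=(\vartheta-a_1)Q_1+(a_2-\vartheta)Q_2
\]
with SOS polynomials $Q_1,Q_2$ of degree below $j_k$. The factors $\vartheta$ and $h-\vartheta$ are constraints of $L_+$. The factors $-\vartheta$ and $\vartheta+T=t+(T-s)+h$ are nonnegative combinations of constraints of $L_-$. Hence $L_\pm(F_1(\vartheta)+\varepsilon)\ge0$. Since $\|\vartheta\|_\varrho\le3\varrho$, it follows that $L_\pm(F(\vartheta))\ge-C\varepsilon$. This says that $\br{\one_{B_\pm}}_\pm\le C_2\br{\phi_1}_\pm+C\varepsilon$.
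\end{proof}

\subsection{A Penalized Stopping Problem}
Choose a smooth, compactly supported $\chi(t,x)\in[0,1]$ that equals $1$ on the ball of radius $R+1$ and near $[0,T+1]\times X$. In the variables $\zeta=(t,x,z)$, the generators $\Lie_\pm$ have coefficients
\[
b_-=(1,f,0),\qquad b_+=(1,f,p/h),\qquad \Sigma=(0,\sigma,0).
\]
A hat means that $f,\sigma,p$ are multiplied by $\chi$. If $g$ is the ball constraint, then $[g]_-\ge1$ wherever $\chi\ne1$. Lemma~\ref{lem:smooth}(a), (c) and (d) therefore give
\begin{equation}\label{eq:coef}
\br{|b_\pm(\xi)-\hat b_\pm(y)|^2+|\Sigma(\xi)-\hat\Sigma(y)|^2}_\pm\le Ck^{-2},\qquad \br{|q-\hat p|}_+\le C/k .
\end{equation}
Define the penalties
\[
d_X=1\wedge\max_i[g_i(x)]_-,\qquad
d_\tau=1\wedge\Big(d_X+[t-s]_++\min\big(|t-s|,\ \min_{i\in J}|g_i(x)|\big)\Big).
\]
They are globally Lipschitz, because they equal $1$ for large $|x|$. By Lemma~\ref{lem:smooth}(d),
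\begin{equation}\label{eq:pen}
\br{d_X}_\pm\le C/k,\qquad \br{d_\tau}_\tau\le C/k .
\end{equation}

Let $w$ be $\Lambda$-Lipschitz on $I$ with $w(0)=0$, and extend it to $\R$ by its endpoint values. Put $(\ell,G)=(w(\hat p)/h,0)$ in the pooled reading and $(\ell,G)=(0,w(z))$ in the averaged reading. Choose a Lipschitz, compactly supported $\chi_0(t)\in[0,1]$ that equals $1$ on $[0,T+1]$, and put $\ell_M=\one_{\vartheta\ge0}\,\ell-M\chi_0d_X$.

For $s\in\R$, let $Z$ start at $\zeta$, with diffusion $\hat\Sigma$ and with drift $\hat b$ equal to $\hat b_+$ on $\{\vartheta\ge0\}$ and $\hat b_-$ elsewhere. Taking the supremum over finite stopping times $\varsigma$ of $W$, define
\[
u(s,\zeta)=\sup_\varsigma\E\Big[\int_0^\varsigma\ell_M(Z_{t'})\,dt'+(G-Md_\tau)(Z_\varsigma)\Big].
\]

\begin{lem}\label{lem:stop}
The following hold, with constants independent of $w$.
\begin{itemize}
\item[(a)] The function $u$ is bounded by $CM$ and is $CM$-Lipschitz. It satisfies $u\ge G-Md_\tau$ and, for $\varepsilon>0$,
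\begin{equation}\label{eq:dpp}
u(s,\zeta)\ge\E\Big[\int_0^\varepsilon\ell_M(Z_{t'})\,dt'+u(s,Z_\varepsilon)\Big].
\end{equation}
\item[(b)] For $\theta\in\Theta$, we have $u(s,0,x_0,0)\le\inp{w}{\psi_\theta}+\omega(M)$, where $\omega$ is independent of $\theta,w$ and tends to $0$ as $M\to\infty$. Under A4, $\omega(M)=0$ for all large $M$.
\item[(c)] The map $\theta\mapsto\psi_\theta$ is continuous on $\Theta$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Take two values of $(s,\zeta)$ at distance $\varepsilon\le1$. The drifts of $x$ and $z$, the noise and the running rewards all vanish outside a deterministic time interval of length at most $C$. The two indicators $\one_{\vartheta\ge0}$ differ for a time at most $2\varepsilon$. The Doob and Gronwall inequalities give $\E\sup|Z-Z'|^2\le C\varepsilon^2$. So for each $\varsigma$, the expected reward is bounded by $CM$ and is $CM$-Lipschitz, and the same holds for $u$.

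The choice $\varsigma=0$ gives $u\ge G-Md_\tau$. For \eqref{eq:dpp}, partition the state space into countably many small cells. Wait until time $\varepsilon$, and then follow a nearly optimal rule for a fixed point of the cell containing $Z_\varepsilon$. The uniform Lipschitz bound makes the loss arbitrarily small.

(b) Start at $(0,x_0,0)$, and put $\varsigma^*=\tau\wedge s$. The cutoff does not affect A3. Define
\[
\Delta(\varsigma)=\E\big[1\wedge|\varsigma-\varsigma^*|\big],\qquad
\mathcal V(\varsigma)=\E\Big[\int_0^\varsigma\chi_0d_X\,dt+d_\tau(Z_\varsigma)\Big].
\]
By A3, $\mathcal V(\varsigma^*)=0$. On each path, the unpenalized reward is a bounded Lipschitz function of the stopping time, with uniform constants. Its expectation at $\varsigma^*$ is $\inp{w}{\psi_\theta}$. The claimed inequality therefore holds with
\[
\omega(M)=\sup_{\theta,\varsigma}\big(C\Delta(\varsigma)-M\mathcal V(\varsigma)\big).
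\]

\emph{Convergence.} It suffices to show that $\mathcal V(\varsigma_j)\to0$ forces $\Delta(\varsigma_j)\to0$, for any sequence $(\theta_j,\varsigma_j)$. Pass to a subsequence along which $\theta_j\to\theta$ and, almost surely, the paths converge uniformly and both penalties tend to zero. Then $\limsup\varsigma_j\le s$. Let $t_*$ be a limit point of $\varsigma_j$.

The limiting path satisfies $\int_0^{t_*}d_X\,dt=0$, so $t_*\le\tau'\wedge s$. It also satisfies $d_\tau(Z_{t_*})=0$, so $t_*\ge\tau\wedge s$. By A3, $\varsigma_j\to\varsigma^*$ almost surely. The same argument applies to the times $\varsigma_j^*$, whose penalties vanish. Hence $\Delta(\varsigma_j)\to0$.

\emph{Exact penalization.} Assume A4. We show that $\Delta\le C\mathcal V$. For $i\in J$, put $\rho=1-e^{-Ng_i}$, so that
\[
\Lie\rho=Ne^{-Ng_i}\big(\Lie g_i-\tfrac N2|\sigma^\top\nabla g_i|^2\big).
\]
By A4 and compactness, $\Lie\rho<0$ on $[0,T]\times\Gamma_i$ for large $N$. Since $\rho>0$ on $X\setminus\Gamma_i$, we then have $\Lie\rho-N'\rho<0$ on $[0,T]\times X$ for large $N'$. By continuity, this persists up to some time $T'\in(T,T+1]$. A large multiple $\rho_i$ of $\chi e^{-N't}\rho$ therefore satisfies
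\begin{equation}\label{eq:barrier}
\hat\Lie\rho_i\le-1+Cd_X,\qquad -Cd_X\le\rho_i\le C(1\wedge|g_i|)\qquad\text{on }[0,T']\times\R^n .
\end{equation}
Indeed, $\hat\Lie\rho_i$ is bounded, and it is at most $-1$ wherever $d_X$ is small.

Since $\mathbb P(\varsigma>T')\le\mathcal V(\varsigma)/(T'-T)$, we may replace $\varsigma$ by $\varsigma\wedge T'$. There are three cases.
\begin{itemize}
\item On $\{\varsigma<\varsigma^*\}$, the path remains in $X$ until $\varsigma^*$. Dynkin's formula and \eqref{eq:barrier} give
\[
\E[\varsigma^*-\varsigma\mid\mathcal F_\varsigma]\le\min\big(s-\varsigma,\ \min_{i\in J}\rho_i(Z_\varsigma)\big)\le Cd_\tau(Z_\varsigma).
\]
\item On $\{\varsigma>\varsigma^*=s\}$, we have $\varsigma-s\le Cd_\tau(Z_\varsigma)$.
\item On $O_i=\{\tau<\varsigma\wedge s,\ x(\tau)\in\Gamma_i\}\in\mathcal F_\tau$, we have $\rho_i(Z_\tau)=0$. Dynkin's formula between $\tau$ and $\varsigma$ gives
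\[
\E[(\varsigma-\tau)\one_{O_i}]\le C\,\E\Big[\int_0^\varsigma d_X\,dt+d_X(Z_\varsigma)\Big]\le C\mathcal V(\varsigma).
\]
\end{itemize}
Adding these estimates gives $\Delta\le C\mathcal V$.

(c) Let $\theta_j\to\theta$. The convergence argument in (b) shows that, along a further subsequence of any subsequence, the paths and the times $\varsigma_j^*$ converge almost surely. Hence $\inp{w}{\psi_{\theta_j}}\to\inp{w}{\psi_\theta}$ for every $w$ as above, which is weak convergence.
\end{proof}

\subsection{A Robust Auxiliary Function}
We now replace $u$ by a function that tolerates arbitrary changes of drift and diffusion at a quadratic cost. Nonnegative quadratics are SOS, so the resulting inequality can be applied to pseudo-measures. Write $\ell_+=\ell$ and $\ell_-=0$. All derivatives are taken in $\zeta$.

\begin{lem}\label{lem:robust}
There are a constant $C_1$ and a continuous function $\phi(s,\zeta)$, smooth in $\zeta$, such that $|\phi-u|\le CM/k$ and $|\nabla\phi|+|\nabla^2\phi|\le CMk$. At every point, for all vectors $a$ and matrices $A$,
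\begin{equation}\label{eq:robust}
a\cdot\nabla\phi+\tfrac12\tr(A^\top\nabla^2\phi\,A)+\ell_\pm
\le CM\Big(\frac1k+\one_{B_\pm}+d_X+k|a-\hat b_\pm|^2+k|A-\hat\Sigma|^2\Big).
\end{equation}
\end{lem}
\begin{proof}
Fix $s$, and define
\[
\phi_0(\zeta')=\min_{\zeta^*}\Big(u(s,\zeta^*)+\frac{Mk}2|\zeta'-\zeta^*|^2\Big).
\]
Since $u$ is $CM$-Lipschitz, every minimizer satisfies $|\zeta'-\zeta^*|\le C/k$. The function $\phi_0$ is bounded, $CM$-Lipschitz, semiconcave and within $CM/k$ of $u$. By Alexandrov's theorem \cite[Sections 6.3--6.4]{EG}, it has a second-order Taylor expansion almost everywhere. Its distributional Hessian is the resulting pointwise Hessian plus a negative semidefinite singular measure.

Let $\zeta'$ be a point with such an expansion, and let $\zeta^*$ be a minimizer. Start $Z$ at $\zeta^*$, and put $Z'_\varepsilon=\zeta'+a\varepsilon+AW_\varepsilon$ with the same Brownian motion. Then
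\[
\phi_0(Z'_\varepsilon)\le u(s,Z_\varepsilon)+\frac{Mk}2|Z'_\varepsilon-Z_\varepsilon|^2,
\]
with equality at $\varepsilon=0$. Take expectations, subtract the values at $0$, use \eqref{eq:dpp}, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. The Taylor remainder of $\phi_0$ is locally $o(|\cdot|^2)$ and globally $O(|\cdot|^2)$, so its expectation is $o(\varepsilon)$. The functions $\hat b$ and $\ell_M$ are bounded and right-continuous along $Z$. We obtain
\[
a\cdot\nabla\phi_0(\zeta')+\tfrac12\tr(A^\top\nabla^2\phi_0(\zeta')A)+\ell_M(\zeta^*)
\le Mk\Big((\zeta'-\zeta^*)\cdot(a-\hat b(\zeta^*))+\tfrac12|A-\hat\Sigma(\zeta^*)|^2\Big).
\]

Now let $|\zeta-\zeta'|\le1/k$, and choose $C_1$ so that $|\zeta-\zeta^*|\le C_1/k$. If $(s,\zeta)\notin B_\pm$, then $\pm\vartheta(\zeta^*)>0$. Consequently,
\begin{gather*}
|\hat b(\zeta^*)-\hat b_\pm(\zeta)|\le C/k+C\one_{B_\pm},\qquad |\hat\Sigma(\zeta^*)-\hat\Sigma(\zeta)|\le C/k,\\
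\ell_M(\zeta^*)\ge\ell_\pm(\zeta)-Md_X(\zeta)-CM/k-C\one_{B_\pm}.
\end{gather*}
Use also $|a-\hat b_\pm|\le k^{-1}+k|a-\hat b_\pm|^2$. This gives \eqref{eq:robust} with the derivatives of $\phi_0$ taken at $\zeta'$ and all other terms taken at $\zeta$.

Let $\phi$ be the convolution of $\phi_0$ with a standard mollifier of radius $1/k$, and average over $\zeta'$. The singular part of the Hessian only lowers the left side, so \eqref{eq:robust} follows. The other bounds follow from the Lipschitz bound on $\phi_0$.
\end{proof}

\subsection{Bounding the Objective}
Choose a finite $1/k$-net of $\Theta$, and a Borel map $\theta\mapsto\bar\theta$ that sends each point of $\R^{n+1}$ to a nearest net point. For each net point, take potentials \eqref{eq:kant} for $\psi_{\bar\theta}$, normalized by $w(0)=0$ and extended to $\R$ by their endpoint values. This defines tame functions $w(\theta,q)$ and $\beta(\theta,r)$, and with them the functions $\ell,G,u,\phi$ of $(\theta,\zeta)$. Put $\bar\beta(\theta)=\inp{\beta(\theta,\cdot)}{\eta}$. These functions may jump in $\theta$. That is harmless, because the generators do not differentiate in $\theta$.

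\emph{Step 1: the transport cost.} The square $(1-k(c_j(\xi)-c_j(y)))^2$ and Lemma~\ref{lem:smooth}(a), (c) give $L_{\nu,j}(c_j)\le\br{c_j}_{\nu,j}+C/k$. Projecting $(q,r)$ onto $I^2$ and using \eqref{eq:kant} gives, for some fixed $N$,
\[
c_j\le w+\beta+[c_{3-j}-c_j]_-+C(1+|y|^2)^N\big(\dist(q,I)+\dist(r,I)\big).
\]
By Lemma~\ref{lem:smooth}(d), the objective is at most $\br{w+\beta}_\nu+C/k$.

\emph{Step 2: the marginals.} Test \eqref{eq:ref} with $\beta^K$. By \eqref{eq:conv}, its $\eta$-integral is the smoothing of a function of $\theta$ that lies within $C/k$ of $\bar\beta$. Hence $\br{\beta}_\nu\le\br{\bar\beta}_0+C/k$.

Next test \eqref{eq:read} with $w^K(\theta,q)-w^K(\theta,0)$. The subtracted term is the smoothing of a function of $\theta$ bounded by $C/k$, so it contributes $O(1/k)$. The remaining right side is $\br{G}_\tau$ in the averaged reading. In the pooled reading it is $\br{w}_+/h$, which is at most $\br{\ell}_++C/k$ by \eqref{eq:coef}. In both readings, the objective is at most
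\[
\br{\ell}_++\br{G}_\tau+\br{\bar\beta}_0+C/k .
\]

\emph{Step 3: the dynamics.} The difference of the two sides of \eqref{eq:robust} is a nonnegative quadratic polynomial in $(a,A)$. Taking the square root of its Gram matrix writes it as a sum of squares of affine functions with tame coefficients. Substitute $a=b_\pm(\xi)$ and $A=\Sigma(\xi)$, and apply Lemma~\ref{lem:smooth}(a). By \eqref{eq:conv}, differentiation in $\zeta$ commutes with smoothing, so the derivative terms give exactly $L_\pm(\Lie_\pm\phi^K)$. Lemma~\ref{lem:leak}, \eqref{eq:coef} and \eqref{eq:pen} then yield
\[
L_\pm(\Lie_\pm\phi^K)+\br{\ell_\pm}_\pm\le CM/k .
\]
Testing \eqref{eq:flow} with $\phi^K$ gives $\br{\ell}_++\br{\phi}_\tau\le\br{\phi}_0+CM/k$. Since $G\le u+Md_\tau$ and $|\phi-u|\le CM/k$, \eqref{eq:pen} implies
\[
\br{\ell}_++\br{G}_\tau\le\br{u}_0+CM/k .
\]

\emph{Step 4: the initial measure.} At each net point, $\inp{w}{\psi_{\bar\theta}}+\bar\beta=\Rk(\psi_{\bar\theta})\le P^*$. By Lemma~\ref{lem:stop}(a), (b), at every point $(\theta,t,x,z)$,
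\[
u+\bar\beta\le P^*+\omega(M)+CM\Big(k^{-1}+\big(1\wedge\dist(\theta,\Theta)\big)+|t|+|x-x_0|+|z|\Big).
\]
Apply $\br{\cdot}_0$, which has mass one. Use \eqref{eq:loj}, the inequality $a^\alpha\le k^{-\alpha}+k^{1-\alpha}a$ for $a\ge0$, and Lemma~\ref{lem:smooth}(d). Together with Steps 1--3, this gives
\[
p_k^*\le P^*+\omega(M)+CMk^{-\alpha}.
\]
The choice $M=k^{\alpha/2}$ proves (a). Under A4, a fixed $M$ with $\omega(M)=0$ proves (b).

For (c), the unlabelled program does not involve $I$, so we may let $I$ contain the range of $\hat p$. Take $w(q)=q$ on $I$ for every label, and take $\bar\beta=0$. As in Step 1, Lemma~\ref{lem:smooth} gives $L_+(p)/h\le\br{\ell}_++C/k$, and this replaces Steps 1 and 2. The test functions in Lemma~\ref{lem:leak} and Step 3 now depend only on $(s,t,x)$, so they are available in the unlabelled program. Since A4 is void for $J=\emptyset$, Steps 3 and 4 with a fixed large $M$ give $m_k^*\le P^*+Ck^{-\alpha}$. \qed

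\end{document}
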